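# Tiling Sign Matrices with Monochromatic Rectangles: Sharp Bounds for Average Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The *average communication complexity* of a sign matrix is the expected number of bits needed to compute an entry without error, under the worst product distribution. Hatami, Hatami, Pires, Tao, and Zhao bounded it by $2^{2d+3}$ for matrices of sign-rank $d$. They also bounded it by $2K$ for matrices that have a monochromatic rectangle of measure at least $1/K$ under every product distribution. We determine how far these bounds can be improved.

- The largest average communication complexity at sign-rank $d$ is $(\frac12+o(1))\,d\log_2 d$. The lower bound holds for an explicit matrix under the uniform distribution. In contrast, $O(d)$ bits suffice if any constant error is allowed.
- For every fixed $0<\rho<1$, covering a $\rho$ fraction of the entries of a matrix of sign-rank $d$ takes $d^{d/2}2^{\pm O(d)}$ disjoint monochromatic rectangles in the worst case.
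- In terms of $K$, the largest average communication complexity is $\Theta(\sqrt K)$. The largest inverse average margin is also $\Theta(\sqrt K)$, which gives the optimal form of the comparison between Forster's method and monochromatic rectangles.

## 1 Introduction

Suppose that Alice holds a point, Bob holds an independently chosen half-space, and they must decide with certainty whether the half-space contains the point. How many bits must they exchange on average? For a matrix $A$ with $\pm1$ entries, the relevant dimension is the *sign-rank* $\mathrm{rank}_\pm(A)$. This is the least $d$ for which $A_{xy}=\mathrm{sgn}\langle u_x,v_y\rangle$ for some vectors $u_x,v_y\in\mathbb R^d$.

Hatami, Hatami, Pires, Tao, and Zhao [HHP+22] considered this question while comparing lower bound methods for sign-rank. Later work refuted their conjecture on hypercubes [GHIS25] and showed that intersection can increase sign-rank exponentially [BJ26]. Our subject is the sharpness of the inequalities that they proved, which we now recall. Logarithms are in base 2.

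**Monochromatic rectangles:** The *rectangle ratio* of $A$ is
$$\mathrm{rect}(A)=\inf_{\mu\times\nu}\max_R\ \mu\times\nu(R),$$
where $\mu\times\nu$ is a product distribution and $R$ is a monochromatic rectangle. A theorem of Alon, Pach, Pinchasi, Radoičić, and Sharir [APP+05] gives $\mathrm{rect}(A)\ge 2^{-2d-2}$ at sign-rank $d$.

A protocol needs many disjoint rectangles. Let $\mathrm{tile}_\rho(A)$ be the least number of pairwise disjoint monochromatic rectangles that cover at least a $\rho$ fraction of the entries. Every submatrix has a monochromatic rectangle of density $2^{-O(d)}$, so one might expect $\mathrm{tile}_{1/2}(A)=2^{O(d)}$. We will see that this is false.

**Average communication:** Let $\mathrm{CC}_{\mu\times\nu}(A)$ be the least expected cost under $\mu\times\nu$ of a deterministic protocol that is correct on every input. Put $\mathrm{CC}^{\rm avg}(A)=\sup_{\mu\times\nu}\mathrm{CC}_{\mu\times\nu}(A)$.

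**Theorem 1.1** ([HHP+22, Proposition 3.14 and Corollary 3.15]). *Every sign matrix $A$ of sign-rank $d$ satisfies*
$$\mathrm{CC}^{\rm avg}(A)\le 2\,\mathrm{rect}(A)^{-1}\le 2^{2d+3}.$$

The best bound in terms of $d$ that we can extract from the literature is $O(d\log d)$. Braverman, Kol, Moran, and Saxena [BKMS21] showed that the half-spaces on a finite point set have $(d/\epsilon)^{O(d)}$ *containers*: each half-space lies in a container that adds at most an $\epsilon$ fraction of the points. Naming containers for a half-space and its complement settles half of the inputs, and the players can then repeat. Related partitions come from cuttings [FPS16].

To our knowledge, no superlinear lower bound was known. A bound on the largest monochromatic rectangle cannot prove more than $2d+2$. No argument that tolerates constant error can prove more than $O(d)$, by the VC-dimension protocol of Kremer, Nisan, and Ron [KNR99].

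In terms of $K=\mathrm{rect}(A)^{-1}$, set disjointness gives a lower bound of $\Omega(K^{1/4})$. On $n$ elements it needs $\Omega(\sqrt n)$ bits under a product distribution [BFS86], and its rectangle ratio is $\Omega(n^{-2})$ by the argument of [IW10]. The partition bound behaves differently: bounded-error complexity under product distributions is at most nearly quadratic in its logarithm [HJR16].

**Average margin:** Forster's method [For02] bounds sign-rank from below by the inverse of
$$\mathrm m^{\rm avg}(A)=\inf_\nu\ \sup\ \min_x\ \mathbb E_{y\sim\nu}|\langle u_x,v_y\rangle|.$$
The supremum is over sign-representations of $A$ by unit vectors in any dimension. The barrier to this method in [HHP+22] rests on the following inequality.

**Theorem 1.2** ([HHP+22, Theorem 3.1]). *Every sign matrix satisfies $\mathrm m^{\rm avg}(A)^{-1}\le\mathrm{rect}(A)^{-1}$.*

**Contributions and organization:** Section 2 collects the tools that we use.

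- In Section 3.1, we prove the main lower bound. For the sign of the inner product on a grid of side $\lceil\sqrt d\rceil$ in $\mathbb R^d$, every errorless protocol uses at least $d\log(\sqrt d/10)$ bits on average. Sending an entire input is therefore optimal up to $O(d)$ bits. The proof uses the functional Santaló inequality.
- In Section 3.2, we show that this example is asymptotically the worst:
$$\tfrac12 d\log d-O(d)\ \le \sup_{\mathrm{rank}_\pm(A)\le d}\mathrm{CC}^{\rm avg}(A)\ \le\ \tfrac12 d\log d+O(d\log\log d).$$
For $\log\mathrm{tile}_\rho$ with fixed $0<\rho<1$, the bounds agree up to $O(d)$.
- In Section 3.3, we prove $\mathrm{CC}^{\rm avg}(A)=O(\mathrm{rect}(A)^{-1/2})$. A probabilistic construction shows that this is tight, even for protocols with error $1/4$.
- In Section 3.4, we improve Theorem 1.2 to $\mathrm m^{\rm avg}(A)^{-1}\le50\,\mathrm{rect}(A)^{-1/2}$, which is tight up to the constant.

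## 2 Notation, Background, and Basic Observations

All matrices are finite. A protocol is a binary tree with outputs at its leaves. The inputs consistent with a partial transcript form the *current rectangle*. If the input is uniform, then it remains uniform on the current rectangle after conditioning on the transcript.

We write $\mathrm{CC}(A)$ for $\mathrm{CC}_{\mu\times\nu}(A)$ with $\mu$ and $\nu$ uniform. An *$\epsilon$-aborting* protocol never gives a wrong answer, but may abort on at most an $\epsilon$ fraction of the entries.

The classes $\{A:\mathrm{rank}_\pm(A)\le d\}$ and $\{A:\mathrm{rect}(A)\ge1/K\}$ are closed under taking submatrices and under duplicating rows and columns.

**Observation 2.1.** *On a class closed under duplicating rows and columns, $\mathrm{CC}^{\rm avg}$ and $\mathrm{CC}$ have the same supremum.*

*Proof.* A matrix has finitely many protocols without redundant nodes, so $\mathrm{CC}_{\mu\times\nu}(A)$ is continuous in $\mu$ and $\nu$. We may thus assume that all probabilities are positive and rational. Form $A'$ by duplicating rows and columns in proportion to their probabilities. Restrict an optimal protocol for $A'$ to one independently and uniformly chosen copy of each row and column. The result is a protocol for $A$ whose cost under $\mu\times\nu$ has expectation $\mathrm{CC}(A')$. □

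We use three known theorems. The first is the functional Santaló inequality of Artstein-Avidan, Klartag, and Milman [AKM04], in Lehec's form, which does not assume log-concavity.

**Theorem 2.2** ([Leh09]). *Let $f,g:\mathbb R^d\to[0,\infty)$ be Borel functions with $f(w)g(z)\le e^{-\langle w,z\rangle}$ for all $w,z$. If $0<\int f<\infty$ and $f$ has barycenter $0$, then $\int f\int g\le(2\pi)^d$.*

**Theorem 2.3** ([For02]). *Let $v_1,\dots,v_n\in\mathbb R^d$, where $n\ge d$ and every $d$ of the vectors are linearly independent. There is an invertible linear map $T$ such that the vectors $\hat v_i=Tv_i/\|Tv_i\|$ are isotropic, that is, $\frac1n\sum_i\hat v_i\hat v_i^{\,t}=I/d$.*

**Theorem 2.4** ([Hau95]). *Let $\mathcal F$ be a family of subsets of a finite set $\mathcal Y$, of VC dimension at most $D$, and let $0<\eta\le1$. There is a list of at most $e(D+1)(2e/\eta)^D$ sets such that every member of $\mathcal F$ differs from a listed set in at most $\eta|\mathcal Y|$ elements.*

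## 3 Main Results

### 3.1 A lower bound for half-spaces

Divide $[-1,1]$ into $M$ equal intervals, and let $G_M$ be the set of their midpoints. For $x,y\in G_M^d$, define
$$H_{d,M}(x,y)=\begin{cases}1&\langle x,y\rangle\ge0,\\-1&\langle x,y\rangle<0.\end{cases}$$
Adding a small positive constant to the inner products shows that $\mathrm{rank}_\pm(H_{d,M})\le d+1$.

**Theorem 3.1** (Main Theorem). *If $M\ge\sqrt d$ and $0<\rho\le1$, then*
$$\mathrm{CC}(H_{d,M})\ge d\log\frac{\sqrt d}{10}\qquad\text{and}\qquad \mathrm{tile}_\rho(H_{d,M})\ge\rho\left(\frac{\rho\sqrt d}{10}\right)^d.$$

The idea is that a monochromatic rectangle of density $2^{-O(d)}$ must have average inner product of order $d$ in absolute value. A typical inner product has order $\sqrt d$, so disjoint rectangles of this size cover very little of the matrix. The following lemma makes this precise. It does not require the sets to be convex.

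**Lemma 3.2.** *Let $S,T\subseteq\mathbb R^d$ be bounded Borel sets of positive volume, with centroids $\bar u$ and $\bar v$. If $\langle u,v\rangle\ge-\delta$ for all $u\in S$ and $v\in T$, then*
$$\mathrm{vol}(S)\,\mathrm{vol}(T)\le\left(\frac{2\pi e\,(\langle\bar u,\bar v\rangle+\delta)}{d}\right)^d.$$

*Proof.* Put $a=\langle\bar u,\bar v\rangle+\delta$. This is the average over $S\times T$ of the nonnegative function $\langle u,v\rangle+\delta$, whose zero set has measure zero. Hence $a>0$.

For $\lambda>0$, define
$$f=\mathbf 1_{T-\bar v},\qquad g(-\lambda u)=\mathbf 1_S(u)\,e^{-\lambda(\langle u,\bar v\rangle+\delta)}.$$
The barycenter of $f$ is $0$. For $u\in S$ and $v\in T$,
$$f(v-\bar v)\,g(-\lambda u)=e^{-\lambda(\langle u,\bar v\rangle+\delta)}\le e^{\lambda\langle u,v-\bar v\rangle}.$$
At all other arguments the product vanishes, so Theorem 2.2 applies. Together with Jensen's inequality, it gives
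$$(2\pi)^d\ge\mathrm{vol}(T)\,\lambda^d\int_Se^{-\lambda(\langle u,\bar v\rangle+\delta)}\,du\ge\mathrm{vol}(T)\,\mathrm{vol}(S)\,\lambda^de^{-\lambda a}.$$
Take $\lambda=d/a$. □

*Proof of Theorem 3.1.* Let $R$ be a nonempty monochromatic rectangle. Write $p_R$ for its density and $m_R$ for the average of $|\langle x,y\rangle|$ over $R$.

Replace each grid point on the two sides of $R$ by the cube of side $2/M$ centered at it. This gives sets $S,T\subseteq[-1,1]^d$ with the same centroids as the two sides, and with $\mathrm{vol}(S)\mathrm{vol}(T)=4^dp_R$. Moving within these cubes changes an inner product by at most $2d/M$.

If $R$ has color $-1$, replace $S$ by $-S$. For either color, Lemma 3.2 now applies with $\delta=2d/M$ and $\langle\bar u,\bar v\rangle=m_R$. Therefore
$$p_R\le\left(\frac{\pi e}{2}\left(\frac{m_R}{d}+\frac2M\right)\right)^d.\tag{1}$$

Let $\mathcal R$ be a family of disjoint monochromatic rectangles of total density $\sigma\ge\rho$. A uniform element of $G_M$ has mean zero and variance at most $1/3$. By disjointness,
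$$\sum_{R\in\mathcal R}p_Rm_R\le\mathbb E|\langle x,y\rangle|\le\big(\mathbb E\langle x,y\rangle^2\big)^{1/2}\le\frac{\sqrt d}{3}.$$
Using (1), the concavity of the logarithm, and $7\pi e/6<10$, we obtain
$$\sum_{R\in\mathcal R}\frac{p_R}{\sigma}\log\frac1{p_R}\ \ge\ -d\log\left(\frac{\pi e}2\left(\frac1{3\sigma\sqrt d}+\frac2{\sqrt d}\right)\right)\ \ge\ d\log\frac{\sigma\sqrt d}{10}.\tag{2}$$
By concavity again, the left side is at most $\log(|\mathcal R|/\sigma)$. This proves the bound on $\mathrm{tile}_\rho$.

If $\mathcal R$ consists of the leaves of an errorless protocol, then $\sigma=1$ and the left side of (2) is the entropy of the transcript. Transcripts form a prefix-free code, so their expected length is at least their entropy. □

**Remark 3.3.** Proposition 2.6 of [HHP+22] finds, at sign-rank $d$, a monochromatic rectangle whose sides have densities $2^{-O(d\log d)}$ and $1/(4d)$. Inequality (1) shows that the factor $\log d$ is needed there too.

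Indeed, suppose that $M\ge\sqrt d$ and that the column side of $R$ has density $\beta$ and centroid $\bar y$. Then
$$\beta e^{\|\bar y\|^2}\le\mathbb E_ye^{\langle\bar y,y\rangle}\le e^{\|\bar y\|^2/2}.$$
Thus $m_R\le\sqrt{2d\ln(1/\beta)}$. If $\beta\ge d^{-O(1)}$, the row side therefore has density at most $d^{-d/2+o(d)}$.

### 3.2 A matching protocol for every matrix of small sign-rank

Our protocol removes dimensions at a price of about $\frac12\log d$ bits each. Each removal works only for a constant fraction of the inputs. The players therefore first run a cheap test, which may err, and pay for the removal only if the test predicts success. An error in the test can cause an abort but never a wrong answer.

Isotropic position was used for point location by Kane, Lovett, and Moran [KLM18]. The idea of using vectors of small margin to lower the dimension appears in the work of Hopkins, Kane, Lovett, and Mahajan [HKLM20]. The test is the covering protocol behind the bound of [KNR99].

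Throughout this section, $k=\lfloor d/64\rfloor$.

**Lemma 3.4.** *Let $d\ge64$, and let $(v_y)_{y\in\mathcal Y}$ be isotropic unit vectors in $\mathbb R^d$. Suppose that the vectors $(u_x)_{x\in\mathcal X}$ satisfy $\Pr_y[|\langle u_x,v_y\rangle|\le1]\ge\frac12$ for every $x$. Then there is a family $\mathcal W$ of at most $2(9\sqrt d)^k$ affine subspaces of dimension $d-k$ such that, for at least half of the $x$, the vector $u_x$ is within distance $\frac14$ of a member of $\mathcal W$.*

*Proof.* Sample $w_1,\dots,w_{2k}$ independently and uniformly from the $v_y$. Let $F$ be the span of $k$ orthonormal eigenvectors of $Q=\sum_jw_jw_j^t$ with the largest eigenvalues, and let $P_F$ be the orthogonal projection onto $F$. We claim that for every $x$,
$$\Pr\big[\|P_Fu_x\|\le2\sqrt k\big]\ge\tfrac12\,4^{-k}.\tag{3}$$

With probability at least $4^{-k}$, all the samples satisfy $|\langle u_x,w_j\rangle|\le1$. Condition on this event. The samples remain independent, and each is uniform on a set of density at least $1/2$. Isotropy gives $\mathbb E\langle w_i,w_j\rangle^2\le2/d$ for $i\ne j$. Their Gram matrix $\Gamma$ therefore satisfies
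$$\mathbb E\,\mathrm{tr}\big((\Gamma-I)^2\big)\le 8k^2/d\le k/8.$$

With conditional probability at least $1/2$, this trace is at most $k/4$. In that case at most $k$ of the $2k$ eigenvalues of $\Gamma$ are below $1/2$. Since $Q$ and $\Gamma$ have the same nonzero eigenvalues,
$$\tfrac12\|P_Fu_x\|^2\le u_x^tQu_x\le2k.$$
This proves (3).

Take $2\cdot4^k$ independent copies of $F$. For each $x$, the event in (3) fails for all of them with probability at most $1/e$. Fix the copies so that, for at least half of the $x$, the event holds for some copy.

In each copy $F$, choose a $\frac14$-net of the ball of radius $2\sqrt k$. The usual volume bound gives a net with at most $(1+16\sqrt k)^k$ points. Let $\mathcal W$ consist of the subspaces $z+F^\perp$, where $z$ is in the net for $F$. The distance from $u_x$ to $z+F^\perp$ is $\|P_Fu_x-z\|$, and
$$|\mathcal W|\le2(68\sqrt k)^k\le2(9\sqrt d)^k.\qquad\square$$

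**Lemma 3.5** (One trial). *Let $\mathrm{rank}_\pm(A)\le d$, where $d\ge64$, and let $0<\eta\le1/10$. There is a protocol with the following properties on a uniform input.*

1. *It uses $O(d\log(1/\eta))$ bits and then accepts or rejects. It accepts with probability at least $1/5$.*
2. *If it accepts, it uses at most $\frac k2\log d+O(d)$ further bits. The transcript then determines a sign $s$ and a sign matrix $B$ on the current rectangle, such that $\mathrm{rank}_\pm(B)\le d-k+1$ and $B_{xy}=1$ implies $A_{xy}=s$.*
3. *The probability that it accepts and $B_{xy}=-1$ is at most $\eta$.*

*Proof.* If $A$ has fewer than $d$ columns, Bob sends $y$ and Alice replies with $s=A_{xy}$. They accept, with $B$ identically $1$.

Otherwise, take a sign-representation in $\mathbb R^d$ and perturb the column vectors into general position. Apply the map $T$ of Theorem 2.3 to the columns and its inverse transpose to the rows. After normalizing, the $v_y$ are isotropic unit vectors. Scale each $u_x$ by a positive number so that $1$ is a median of $|\langle u_x,v_y\rangle|$ over $y$. Let $\mathcal W$ be given by Lemma 3.4, and call $x$ *covered* if $u_x$ is within $1/4$ of a member of $\mathcal W$.

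Put
$$Y_x^\pm=\{y:\pm\langle u_x,v_y\rangle\ge1\},\qquad g(x,y)=\mathbf 1_{Y_x^+}(y)-\mathbf 1_{Y_x^-}(y).$$
The sets $Y_x^\pm$ form a family of VC dimension at most $d+1$. Using Theorem 2.4, Alice names sets $P^\pm$ that differ from $Y_x^\pm$ on at most an $\eta/2$ fraction of the columns each. She also says whether $x$ is covered. Bob announces $s=\mathbf 1_{P^+}(y)-\mathbf 1_{P^-}(y)$. They accept if $x$ is covered and $s\ne0$.

For every $x$, we have $\Pr_y[g\ne0]\ge1/2$ and $\Pr_y[s\ne g]\le\eta$. The acceptance probability is thus at least $\frac12(\frac12-\eta)\ge\frac15$.

On acceptance, Alice names a subspace $W\in\mathcal W$ within $1/4$ of $u_x$. Let $\tilde u_x$ be the point of $W$ nearest to $u_x$. On the current rectangle, define
$$B_{xy}=\mathrm{sgn}\big(s\langle\tilde u_x,v_y\rangle-\theta\big),$$
where $\theta\in(\frac14,\frac34)$ is chosen so that no argument of $\mathrm{sgn}$ is zero. For a fixed $z\in W$, this argument equals
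$$s\langle\tilde u_x-z,v_y\rangle+\big(s\langle z,v_y\rangle-\theta\big).$$
The first term has rank at most $d-k$, and the second depends only on $y$. Hence $\mathrm{rank}_\pm(B)\le d-k+1$.

Finally, $|\langle u_x-\tilde u_x,v_y\rangle|\le1/4$. If $B_{xy}=1$, it follows that $s\langle u_x,v_y\rangle>0$, so $A_{xy}=s$. If the players accept and $s=g(x,y)$, then $s\langle\tilde u_x,v_y\rangle\ge3/4$, so $B_{xy}=1$. This proves the last two properties. □

**Theorem 3.6.** *Let $\mathrm{rank}_\pm(A)\le d$ and $0<\epsilon\le1/2$. Then $A$ has an $\epsilon$-aborting protocol whose length is at most*
$$\tfrac12d\log d+O\big(d\log^2(1/\epsilon)\big)$$
*on every input, and at most $\frac12d\log d+O(d\log(1/\epsilon))$ on average over a uniform input.*

*Proof.* We may assume $\epsilon=2^{-\ell}$ for an integer $\ell\ge400$. We prove the two bounds with error terms $cd\ell^2$ and $cd\ell$, for a large absolute constant $c$. The proof is by induction on $d$, for all such $\ell$ at once.

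If $d<400$, Theorem 1.1 bounds $\mathrm{CC}$ on every submatrix by an absolute constant $c_0$. Run an optimal protocol for $2c_0$ bits. It finishes with probability at least $1/2$. If it does not, start again on the current rectangle, and abort after $\ell$ attempts. This uses at most $2c_0\ell$ bits.

Suppose $d\ge400$, so that $d'=d-k+1\le0.99d$. Run Lemma 3.5 with $\eta=\epsilon/20$. After each rejection, apply the lemma afresh to the current rectangle, and abort after $4(\ell+2)$ rejections. At the first acceptance, run the $(\epsilon/2)$-aborting protocol for $B$ given by induction. Output $s$ if it returns $1$, and abort otherwise.

This protocol never errs, and the expected number of trials is at most $5$. It can abort in three ways.

- All trials reject. This has probability at most $(4/5)^{4(\ell+2)}\le\epsilon/4$.
- A trial accepts with $B_{xy}=-1$. This has probability at most $5\eta=\epsilon/4$.
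- The recursive call aborts. This has probability at most $\epsilon/2$.

The tests cost $O(d\ell)$ bits on average and $O(d\ell^2)$ in the worst case. Taking $j=1$ for the average length and $j=2$ for the worst-case length, the total is at most
$$O(d\ell^j)+\tfrac k2\log d+\tfrac12d'\log d'+cd'(\ell+1)^j.$$
We have $k+d'=d+1$ and $0.99(\ell+1)^j\le0.995\,\ell^j$. The total is therefore at most $\frac12d\log d+(0.995c+O(1))\,d\ell^j$, where the $O(1)$ does not depend on $c$. A large enough $c$ completes the induction. □

**Corollary 3.7.** *As $d\to\infty$,*
$$\tfrac12 d\log d-O(d)\le\sup_{\mathrm{rank}_\pm(A)\le d}\mathrm{CC}^{\rm avg}(A)\le\tfrac12 d\log d+O(d\log\log d).$$
*For every fixed $0<\rho<1$,*
$$\sup_{\mathrm{rank}_\pm(A)\le d}\log\mathrm{tile}_\rho(A)=\tfrac12d\log d\pm O_\rho(d).$$

*Proof.* Both lower bounds follow from Theorem 3.1 in dimension $d-1$. For the upper bound on $\mathrm{tile}_\rho$, take the non-aborting leaves in Theorem 3.6 with $\epsilon=\min(1/2,1-\rho)$.

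For the remaining bound, put $\epsilon=1/\log d$, and let $\Lambda$ be the bound on the average length in Theorem 3.6. Each aborting leaf is a proper submatrix, on which the players can start again. Induction on the number of entries gives
$$\mathrm{CC}(A)\le\Lambda+\epsilon\frac{\Lambda}{1-\epsilon}=\frac\Lambda{1-\epsilon}=\tfrac12d\log d+O(d\log\log d).$$
Now apply Observation 2.1. □

### 3.3 Average communication vs rectangle ratio

We next determine what the rectangle ratio alone implies.

**Theorem 3.8.** *Every sign matrix with $\mathrm{rect}(A)\ge1/K$ satisfies $\mathrm{CC}^{\rm avg}(A)=O(\sqrt K)$. Conversely, for every sufficiently large $K$, some such matrix requires $\Omega(\sqrt K)$ bits on average under the uniform distribution, even if errors are allowed on a quarter of the entries.*

The upper bound uses many rectangles at once.

**Lemma 3.9.** *Let $\mathrm{rect}(A)\ge1/K$, and let $\mu\times\nu$ be a product distribution. After possibly exchanging rows and columns, there are monochromatic rectangles $S_i\times T_i$, for $i\in[n]$, such that the $S_i$ are disjoint and the numbers $\alpha_i=\mu(S_i)$ and $\beta_i=\nu(T_i)$ satisfy*
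$$\alpha_i\le\beta_i,\qquad\alpha_i\beta_i\ge\frac1{4K},\qquad\sum_i\alpha_i\ge\frac12.$$
*In particular, $n\le4K$ and $\beta_i\ge1/(2\sqrt K)$.*

*Proof.* While the remaining rows and the remaining columns both have measure above $1/2$, they contain a monochromatic rectangle of measure at least $1/(4K)$. Delete its side of smaller measure. Eventually the deleted rows or the deleted columns have measure at least $1/2$. Say it is the rows, and keep the rectangles whose rows were deleted. □

For the lower bound, we show that changing a small fraction of the entries gives any matrix a large rectangle ratio. The functions $h_i$ below form a strong extractor, obtained by the standard probabilistic argument (see [RT00]).

**Lemma 3.10.** *For $N\ge2$ and $0<\delta<1$, there is a set $E\subseteq[N]^2$ of density at most $\delta$ such that every sign matrix equal to $1$ on $E$ has rectangle ratio $\Omega(\delta^2/\log^2N)$.*

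*Proof.* Put $t=\lceil50\ln N\rceil$, $q=\lceil2t/\delta\rceil$, and $m=50q$. Choose independent uniformly random functions $h_i,h_i':[N]\to[q]$ for $i\in[t]$, and let
$$E=\{(x,y):h_i(x)=h'_i(y)\text{ for some }i\}.$$
Its expected density is at most $\delta/2$, so its density is at most $\delta$ with probability at least $1/2$.

For a distribution $\mu$, let $\Delta_i(\mu)$ be the total variation distance of $h_i(\mu)$ from uniform. Define $\Delta_i'$ in the same way from $h_i'$. For a fixed $m$-set $S\subseteq[N]$ and fixed $B_1,\dots,B_t\subseteq[q]$, Hoeffding's inequality gives
$$\Pr\Big[\frac1{tm}\sum_{i\le t}\sum_{x\in S}\Big(\mathbf 1_{B_i}(h_i(x))-\frac{|B_i|}q\Big)>\frac15\Big]\le e^{-2tm/25}.$$
There are at most $N^m2^{qt}\le e^{tm/25}$ choices of these sets. We can therefore fix the functions so that $E$ has density at most $\delta$ and
$$\mathbb E_i\Delta_i(\mu)\le\tfrac15,\qquad\mathbb E_i\Delta'_i(\mu)\le\tfrac15\tag{4}$$
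whenever $\mu$ is uniform on an $m$-set. Every distribution with all probabilities at most $1/m$ is a convex combination of these, so it also satisfies (4).

Now consider any $\mu\times\nu$. If some row or column has probability above $1/m$, its majority color gives a rectangle of measure at least $1/(2m)\ge1/(4q^2)$.

Otherwise, some $i$ satisfies $\Delta_i(\mu)+\Delta_i'(\nu)\le2/5$. The number of symbols with probability below $1/(2q)$ under $h_i(\mu)$ or $h'_i(\nu)$ is then at most $2q\cdot\frac25<q$. For any other symbol $a$, the rectangle $h_i^{-1}(a)\times (h_i')^{-1}(a)$ lies in $E$ and has measure at least $1/(4q^2)$. □

*Proof of Theorem 3.8.* **Lower bound:** Let $N$ be a power of two. Take an $N\times N$ Hadamard matrix and set its entries in $E$ to $1$, where $E$ is given by Lemma 3.10 with $\delta=1/12$. The resulting matrix $A$ has $\mathrm{rect}(A)^{-1}=O(\log^2N)$. We may thus choose $\log N=\Theta(\sqrt K)$ with $\mathrm{rect}(A)\ge1/K$.

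Suppose that a protocol for $A$ has error at most $1/4$ and average length $L$. Truncate it after $\lfloor12L\rfloor$ bits. By Markov's inequality, the truncated protocol computes the Hadamard matrix with error at most $\frac14+\frac1{12}+\frac1{12}=\frac5{12}$. By Lindsey's lemma, each leaf contributes at most $N^{-1/2}$ to its correlation with that matrix. Hence $\frac16\le2^{12L}N^{-1/2}$, and $L=\Omega(\sqrt K)$.

**Upper bound:** By Observation 2.1, it suffices to consider uniform inputs. Take the rectangles of Lemma 3.9, whose total density is
$$\sigma=\sum_i\alpha_i\beta_i\ge\frac1{4\sqrt K}.$$
We describe a protocol that finds the rectangle containing the input, or reports that there is none. As in the protocol of Håstad and Wigderson [HW07], Alice points to a public random set that contains her index.

The public coins specify independent sets $I_1,I_2,\ldots\subseteq[n]$, each containing $j$ independently with probability $\alpha_j/\beta_j$. They also give each $j$ an independent uniform label of $r=\lceil\log(n+1)\rceil$ bits.

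1. Alice says whether $x$ lies in some $S_i$. If not, they stop. If so, she sends the least $t$ with $i\in I_t$, using a prefix-free code of length $O(1+\log t)$.
2. Bob forms $J=\{j\in I_t:y\in T_j\}$. Alice sends the label of $i$ one bit at a time. After each bit, Bob says whether the label of some $j\in J$ still agrees. If none does, they stop.
3. If they have not stopped, Alice sends $i$ and Bob says whether $y\in T_i$.

The protocol is correct because $y\in T_i$ if and only if $i\in J$.

Fix $x\in S_i$ and average over $y$ and the coins. Step 1 costs $O(1+\log(\beta_i/\alpha_i))$ bits, and
$$\mathbb E|J\setminus\{i\}|\le\sum_j\frac{\alpha_j}{\beta_j}\beta_j\le1.$$
If $i\notin J$, the probability over the labels of surviving $b$ bits is at most $|J|2^{-b}$. Steps 2 and 3 then cost $O(1+|J|)$ in expectation. If $i\in J$, which has probability $\beta_i$, they cost $O(r)$. The expected cost for this $x$ is therefore
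$$O\big(1+\log(\beta_i/\alpha_i)+\beta_ir\big)=O(\beta_i\sqrt K),$$
since $1\le\sqrt{\beta_i/\alpha_i}\le2\beta_i\sqrt K$ and $r=O(\sqrt K)$.

Averaging over $x$ gives cost $1+O(\sigma\sqrt K)\le c\sigma\sqrt K$ for an absolute constant $c$. Fix coins for which the protocol is finite and meets this bound. The leaves where no rectangle is found are proper submatrices of total density $1-\sigma$. Induction on the number of entries gives
$$\mathrm{CC}(A)\le c\sigma\sqrt K+(1-\sigma)c\sqrt K=c\sqrt K.\qquad\square$$

### 3.4 Average margin vs rectangle ratio

Lemma 3.9 also gives the optimal exponent in Theorem 1.2.

**Theorem 3.11.** *Every sign matrix satisfies $\mathrm m^{\rm avg}(A)^{-1}\le50\,\mathrm{rect}(A)^{-1/2}$. Hadamard matrices show that this is tight up to the constant.*

*Proof.* Put $K=\mathrm{rect}(A)^{-1}$ and $\kappa=1/(50\sqrt K)$, and fix a distribution $\nu$ on the columns. Let $\mathcal P$ be the convex cone of positive semidefinite matrices $Z$, indexed by $\mathcal X\sqcup\mathcal Y$, that satisfy $A_{xy}Z_{xy}\ge0$ for all $x,y$. We seek $Z\in\mathcal P$ with
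$$Z_{xx}<1,\qquad Z_{yy}<1,\qquad\mathbb E_{y\sim\nu}A_{xy}Z_{xy}>\kappa\tag{5}$$
for every row and column.

The violations of these inequalities are affine functions of $Z$. If (5) has no solution, the convex set of violation vectors can be separated from the open negative orthant. It therefore suffices to show that, for any distributions $p,\mu$ on $\mathcal X$ and $r$ on $\mathcal Y$, some $Z\in\mathcal P$ satisfies
$$\mathbb E_pZ_{xx}<1,\qquad\mathbb E_rZ_{yy}<1,\qquad\mathbb E_{\mu\times\nu}A_{xy}Z_{xy}>\kappa.\tag{6}$$

Let $\mathcal X_0=\{x:p(x)\le2\mu(x)\}$ and $\mathcal Y_0=\{y:r(y)\le2\nu(y)\}$. These sets have measure at least $1/2$ under $\mu$ and $\nu$, respectively. Apply Lemma 3.9 to $\mathcal X_0\times\mathcal Y_0$ with the conditional distributions $\mu',\nu'$. Since (6) is symmetric in rows and columns, we may assume that no exchange is needed.

Let $s_i$ be the color of $S_i\times T_i$, and define
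$$u_x=\sum_is_i\mathbf 1_{S_i}(x)\,\mathbf e_i,\qquad v_y=\sum_i\sqrt{\alpha_i/\beta_i}\ \mathbf 1_{T_i}(y)\,\mathbf e_i.$$
These vectors vanish outside $\mathcal X_0$ and $\mathcal Y_0$, and their Gram matrix lies in $\mathcal P$. Moreover,
$$\mathbb E_{\mu'}\|u_x\|^2=\mathbb E_{\nu'}\|v_y\|^2=\sum_i\alpha_i\le1,$$
and
$$\mathbb E_{\mu'\times\nu'}A_{xy}\langle u_x,v_y\rangle=\sum_i\alpha_i\sqrt{\alpha_i\beta_i}\ge\frac1{4\sqrt K}.$$
Let $Z$ be one third of the Gram matrix. The first two averages in (6) are at most $2/3$, and the third is at least $1/(48\sqrt K)$. This proves (6), so (5) has a solution.

Add to this solution a small positive multiple of the Gram matrix of any sign-representation of $A$. All the signs become strict, and (5) still holds. Padding the corresponding vectors in mutually orthogonal new directions makes them unit vectors. Thus $\mathrm m^{\rm avg}(A)\ge\kappa$.

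For tightness, an $N\times N$ Hadamard matrix has $\mathrm m^{\rm avg}(A)^{-1}\ge\sqrt N$ by [HHP+22, Proposition 2.4]. The majority color of a heaviest row gives $\mathrm{rect}(A)\ge1/(2N)$. □

## 4 Concluding remarks

Corollary 3.7 leaves a gap in the second-order term for average communication. The gap comes from the tests in Lemma 3.5, which we run with error about $1/\log d$ because a false prediction can waste order $d\log d$ bits.

**Question 4.1.** *Does every matrix of sign-rank $d$ satisfy $\mathrm{CC}^{\rm avg}(A)\le\frac12d\log d+O(d)$?*

The protocol of Theorem 3.6 is interactive: the isotropic position is recomputed after Bob's replies. A one-way version would give the sharp dependence on the dimension for half-space containers.

**Question 4.2.** *For fixed $\epsilon>0$, do the half-spaces on every finite subset of $\mathbb R^d$ admit a family of $d^{d/2+o(d)}$ containers with excess at most $\epsilon$?*

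## References

[AKM04] S. Artstein-Avidan, B. Klartag, and V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51:33–48, 2004.

[APP+05] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111:310–326, 2005.

[BFS86] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

[BJ26] M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[BKMS21] M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Near optimal distributed learning of halfspaces for two parties. In *COLT*, 2021.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

[FPS16] J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.*, 45:2199–2223, 2016.

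[GHIS25] M. Göös, N. Harms, V. Imbach, and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. *ECCC*, Report No. 79, 2022.

[HJR16] P. Harsha, R. Jain, and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. In *ICALP*, 2016.

[HKLM20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

[HW07] J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory Comput.*, 3:211–219, 2007.

[IW10] R. Impagliazzo and R. Williams. Communication complexity with synchronized clocks. In *CCC*, 2010.

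[KLM18] D. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. In *ICALP*, 2018.

[KNR99] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8:21–49, 1999.

[Leh09] J. Lehec. A direct proof of the functional Santaló inequality. *C. R. Math. Acad. Sci. Paris*, 347:55–58, 2009.

[RT00] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13:2–24, 2000.
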